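# An Optimal Exploration Basis for Learning with Univariate Spline Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Amballa, Gupta, and Bhat characterised the barycentric spanner for costs that are polynomials in one decision variable. We extend their theorem to continuous splines of every degree, with arbitrary knots, and strengthen its conclusion. The spline decision set has exactly one barycentric spanner of minimal size, described both by a system of equations and by a convex optimization problem. The coefficients that express a decision in this basis have Euclidean norm at most one, so the basis is also a volumetric spanner. Consequently, the D-optimal design for spline regression is unique and minimally supported for all degrees and knots. The main step is a spline inequality that replaces the classical Hermite–Fejér identity. As an application, we identify the minimax training set in an adversarial regression problem with correlated noise.

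## Introduction

### Background

A learner facing an unknown cost function of a scalar decision, such as a price, often models the cost as a linear combination of known features. The problem then becomes linear over the set $D\subset\mathbb R^d$ of feature vectors. Monomials are the simplest features. Splines, which join polynomial pieces at prescribed knots, allow the model to be refined locally without raising its degree.

### Exploration Basis

Suppose the cost is measured at $d$ elements of $D$ that form a basis. The prediction error at any other element is a linear combination of the measurement errors, weighted by the coordinates of that element in the basis. A good basis keeps these coordinates small throughout $D$.

Awerbuch and Kleinberg (2008) call the basis a *barycentric spanner* if the coordinates always lie in $[-1,1]$. A basis of maximal determinant has this property. The *volumetric spanners* of Hazan and Karnin (2016) meet the stronger requirement that the coefficient vector has Euclidean norm at most one. Volumetric spanners with $O(d)$ elements always exist (see also Bhaskara, Mahabadi, and Vakilian 2023), but $d$ elements do not suffice in general.

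### Barycentric Spanner

For polynomial features on an interval, Amballa, Gupta, and Bhat (2021) proved that the $d$-element barycentric spanner is unique. They characterised it by algebraic equations and by a convex program. Its points are the Gauss–Lobatto points, at which Fejér (1932) had shown that the squares of the Lagrange polynomials sum to at most one. Thus this basis is also a volumetric spanner and supports the D-optimal design (Guest 1958; Hoel 1958). Bos, Taylor, and Wingate (2001) treat tensor products of these points.

These coincidences fail for general features. A barycentric spanner need not maximize the determinant, and a maximizer need not have Fejér's property. See Bos (2022).

Designs for spline regression have been studied by Studden and VanArman (1969), Kaishev (1989), and Dette, Melas, and Pepelyshev (2008), among others. The last paper is the closest to ours. It finds locally D-optimal designs for free-knot splines explicitly in some cases. Otherwise it optimizes among *minimally supported* designs, which have as many points as parameters, and shows that the optimal points are increasing analytic functions of the knots. The idea of seeking the optimum in this class is therefore not new, and we claim no novelty for uniqueness within it. We know of no earlier proof, for general degree and knots, that this class contains the optimum over all designs.

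### Present Work

Our contributions are the following.

1. We extend both characterisations of Amballa, Gupta, and Bhat (2021) to all continuous spline spaces on an interval. Their theorem is the case without knots.
2. We prove that this barycentric spanner is a volumetric spanner, which extends Fejér's theorem to splines. It follows that the D-optimal design is unique and minimally supported.
3. We prove a Hermite–Fejér inequality for spline interpolation at arbitrary admissible nodes. It also certifies the quality of approximately computed spanners.
4. We show that equal replication of the spanner is the only way to attain the optimal error bound in an adversarial regression problem.

## Barycentric Spanners

### Notations and Definitions

Fix a degree $n\ge1$, an interval $[a,b]$, and $L\ge0$ knots $a<t_1\le\dots\le t_L<b$, with no value repeated more than $n$ times. Let $S$ be the space of functions on $[a,b]$ that are polynomials of degree at most $n$ between knots and are $C^{n-\mu}$ at each knot of multiplicity $\mu$. Its dimension is $d=n+1+L$. A knot of multiplicity $n$ is a *corner*. Elements of $S$ are continuous, and are $C^1$ away from corners.

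Let $B_0,\dots,B_{d-1}$ be the B-spline basis of $S$, with $a$ and $b$ taken as $(n+1)$-fold end knots. Put
$$f(p)=[B_0(p),\dots,B_{d-1}(p)]^{\mathrm T},\qquad D=\{f(p):p\in[a,b]\}.$$
The points that give spanners or optimal designs do not depend on this choice of basis.

A *node vector* is a vector $\mathbf x$ with $a\le x_0<\dots<x_{d-1}\le b$. Write $V(\mathbf x)=[f(x_0),\dots,f(x_{d-1})]$. The Schoenberg–Whitney theorem (Schoenberg and Whitney 1953; de Boor 1976) says that $\det V(\mathbf x)\ge0$, with strict inequality exactly when $B_j(x_j)>0$ for all $j$. This condition is equivalent to
$$x_{l-1}<t_l<x_{l+n},\qquad l=1,\dots,L.\tag{1}$$
Call such node vectors *admissible*, and let $\Omega$ be the convex set they form.

For $\mathbf x\in\Omega$, the *Lagrange splines* $\ell_j\in S$ are defined by $\ell_j(x_i)=\delta_{ij}$. They satisfy $f(y)=\sum_j\ell_j(y)f(x_j)$ and $\sum_j\ell_j=1$. Thus $\{f(x_j)\}$ is a barycentric spanner when $\max_j|\ell_j|\le1$ on $[a,b]$, and a volumetric spanner when $\sum_j\ell_j^2\le1$ there.

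A *design* is a probability measure $\xi$ on $[a,b]$. It is *D-optimal* if it maximizes the determinant of $M(\xi)=\int ff^{\mathrm T}d\xi$ over all designs.

### Main Results

All proofs are in the supplementary material following the references.

**Theorem 1.** *For a node vector $\mathbf x$, the following statements are equivalent.*

1. *The set $\{f(x_0),\dots,f(x_{d-1})\}$ is a barycentric spanner for $D$.*
2. *The vector $\mathbf x$ is admissible, its nodes include $a$, $b$ and all corners, and every other node satisfies*
$$\ell_j'(x_j)=0.\tag{2}$$
3. *The vector $\mathbf x$ solves*
$$\max_{\mathbf w\in\Omega}\ \ln\det V(\mathbf w).\tag{3}$$
4. *The set $\{f(x_0),\dots,f(x_{d-1})\}$ is a volumetric spanner for $D$.*
5. *The uniform distribution on $x_0,\dots,x_{d-1}$ is D-optimal.*

*Exactly one node vector satisfies these statements. For this vector,*
$$\sum_{j=0}^{d-1}\ell_j(y)^2<1\quad\text{for all }y\in[a,b]\setminus\{x_0,\dots,x_{d-1}\},\tag{4}$$
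*and there is no other D-optimal design.*

The theorem rests on the next proposition, in which the nodes need not be optimal.

**Proposition 1.** *Let $\mathbf x\in\Omega$, and suppose no node is a corner. Then, for every $y\in[a,b]$,*
$$\sum_{j=0}^{d-1}\bigl[1-2\ell_j'(x_j)(y-x_j)\bigr]\ell_j(y)^2\le1.\tag{5}$$

Problem (3) is a convex optimization problem, as it is for polynomials.

**Proposition 2.** *The function $\ln\det V$ is concave on $\Omega$.*

### Discussion

When $L=0$, we have $\ell_j'(x_j)=\sum_{i\ne j}(x_j-x_i)^{-1}$, and statements 1–3 give the theorem of Amballa, Gupta, and Bhat (2021). In that case (5) is the identity used by Fejér: its left side is the Hermite interpolant of the constant $1$. This argument is unavailable for splines, because products of splines generally span a space of dimension larger than $2d$.

Concavity alone does not yield statement 4. For the features $e^{-|p|}[1,p]^{\mathrm T}$ on $[-1,1]$, the log-determinant is concave and is maximized at the nodes $\pm\frac12$. Yet $\ell_0(0)^2+\ell_1(0)^2=e/2>1$.

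Proposition 1 gives a stopping rule for a numerical solver. Suppose there are no corners, $\mathbf x\in\Omega$ includes both endpoints, and every other node satisfies $2(b-a)|\ell_j'(x_j)|\le\varepsilon<1$. By Lemma 1 below, the two endpoint brackets in (5) are at least $1$. The others are at least $1-\varepsilon$. Hence $\sum_j\ell_j^2\le(1-\varepsilon)^{-1}$ on all of $[a,b]$.

By uniqueness, symmetric knots give symmetric nodes. For example, quadratic splines on $[-1,1]$ with a simple knot at $0$ have nodes $\pm1,\pm r$. The determinant is proportional to $r(1-r)(1-r^2)$, so $r=(\sqrt{17}-1)/8$.

Finally, consider tensor-product spline features on a box. On the product of the univariate node sets, the sum of squared Lagrange functions is the product of the univariate sums. By (4), it is less than one off the grid. The trace argument in the proof of Theorem 1 then shows that the uniform distribution on the grid is the only D-optimal design. Hence the grid is the only volumetric spanner of minimal size.

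## Linear Regression: Adversarial Setting

### Problem Setting and Main Result

A learner chooses $N$ training points in $[a,b]$, with repetitions allowed, whose feature vectors span $\mathbb R^d$. The learner observes an unknown $g\in S$ at these points with zero-mean noise and computes the least squares fit $\hat g$. Knowing the training points, an adversary chooses a test point $p$ and a noise covariance matrix $\Sigma\preceq\sigma^2I$.

Amballa, Gupta, and Bhat (2021) consider $N=d$ and independent noise of *total* variance at most $\sigma^2$. The present adversary is stronger. It may correlate the errors, or give variance $\sigma^2$ to every observation.

**Proposition 3.** *Every choice of training points satisfies*
$$\max_{p,\Sigma}\ \mathbb E[\hat g(p)-g(p)]^2\ge\frac{\sigma^2d}{N}.$$
*Equality holds if and only if $d$ divides $N$ and each node from Theorem 1 is used $N/d$ times.*

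For $N=d$, the spanner therefore has worst-case error $\sigma^2$. The barycentric property alone would guarantee only $d\sigma^2$.

## Conclusions

For continuous univariate splines, the minimal barycentric spanner, the minimal volumetric spanner, the basis of maximal determinant and the support of the D-optimal design all coincide. A single convex program determines them. It would be interesting to know which other totally nonnegative feature families satisfy (5).

# Supplementary Material

## Proofs

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. Besides the Schoenberg–Whitney theorem, we use the following classical facts.

- **(F1)** For increasing sequences $(p_i)$, $(q_j)$ and an integer $r\ge0$, the matrix $[(q_j-p_i)_+^r]$ is TN (Karlin 1968). Here $u_+^0$ is the indicator of $u>0$.
- **(F2)** A nonsingular TN matrix is a product of positive diagonal matrices and matrices $I+\theta e_ie_{i\pm1}^{\mathrm T}$ with $\theta\ge0$. Every square TN matrix is a limit of nonsingular TN matrices. These results are due to Whitney and Loewner; see Pinkus (2010).
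- **(F3)** At a point that is not an interior knot, B-splines and their derivatives depend continuously on the interior knots (Schumaker 2007).

We first prove two lemmas and deduce Theorem 1 from Proposition 1. Put $t_i=a$ for $i\le0$ and $t_i=b$ for $i>L$. For $1\le i\le d-1$, let $\tilde B_i$ be the B-spline of degree $n-1$ with knots $t_{i-n},\dots,t_i$.

**Lemma 1.** *There is a constant $\kappa>0$ such that every node vector satisfies*
$$\det V(\mathbf x)=\kappa\int_{[x_0,x_1]\times\dots\times[x_{d-2},x_{d-1}]}\det[\tilde B_i(u_r)]_{i,r=1}^{d-1}\,d\mathbf u.\tag{6}$$
*If $\mathbf x\in\Omega$, then $\ell_0'(x_0)<0<\ell_{d-1}'(x_{d-1})$.*

*Proof.* Pass to the basis $G_i=\sum_{j\ge i}B_j$, which leaves the determinant unchanged. We have $G_0=1$, and the B-spline differentiation formula gives $G_i'=n\tilde B_i/(t_i-t_{i-n})$ for $i\ge1$. Subtracting consecutive columns and using multilinearity gives (6).

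By the Schoenberg–Whitney theorem in degree $n-1$, the integrand is nonnegative. Away from the interior knots, it is positive exactly when every $\tilde B_i(u_i)$ is positive. So if $\mathbf x\in\Omega$, each $\tilde B_i$ is positive on a subinterval of $(x_{i-1},x_i)$. Also $x_0\in[a,t_1)$, where $\tilde B_1>0$. Differentiating (6) in its lower limit $x_0$ therefore gives $\partial_{x_0}\det V<0$.

By Cramer's rule, this derivative equals $\ell_0'(x_0)\det V$. The other inequality follows by reflection. □

**Lemma 2.** *Let $\mathbf x\in\Omega$ and $1\le l\le L$. If $x_l\ge t_l$, then $(x_l,\dots,x_{d-1})$ is admissible for the restriction of $S$ to $[t_l,b]$. Its Lagrange splines are the restrictions of $\ell_l,\dots,\ell_{d-1}$, and the other $\ell_j$ vanish on $[t_l,b]$. If $x_{l+n-1}\le t_l$, the corresponding statements hold on $[a,t_l]$ with nodes $x_0,\dots,x_{l+n-1}$.*

*Proof.* In the first case $t_l\le x_l<t_{l+1}$, so the restricted space has knots $t_{l+1},\dots,t_L$ and dimension $d-l$. Its admissibility conditions are the inequalities (1) with index greater than $l$. The remaining claims follow from uniqueness of interpolation. The second case is the mirror image. □

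**Proof of Theorem 1.** *1 implies 2.* Since $D$ spans $\mathbb R^d$, the vector $\mathbf x$ is admissible. Each $\ell_j$ attains its maximum at $x_j$. Lemma 1 then forces $x_0=a$ and $x_{d-1}=b$, and (2) holds at each interior node that is not a corner.

Let $\tau=t_l=\dots=t_r$ be a corner, where $r=l+n-1$. If $x_r>\tau$, apply Lemma 2 with index $r$ and then Lemma 1 on $[\tau,b]$. This gives $\ell_r'(x_r)<0$, so $\ell_r>1$ just to the left of $x_r$, a contradiction. The case $x_r<\tau$ is symmetric. Thus $x_r=\tau$.

*2 implies (4), and hence 4.* A corner $\tau=t_l=\dots=t_r$ is a node, and by (1) it must be $x_r$. Both parts of Lemma 2 then apply. They split the problem into problems on $[a,\tau]$ and $[\tau,b]$, each satisfying statement 2. We may therefore assume that there are no corners.

Now $x_l<t_l$ for $1\le l\le L$. Otherwise Lemmas 1 and 2 would give $\ell_l'(x_l)<0$ at an interior node, contrary to (2).

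Let $y$ not be a node. Replace $x_0$ by $y$ and reorder to obtain $\mathbf x'$. Then
$$x'_{l-1}\le x_l<t_l<x_{l+n}\le x'_{l+n},\qquad l=1,\dots,L.$$
So $\mathbf x'\in\Omega$, and $\ell_0(y)\ne0$ by Cramer's rule. Proposition 1, equation (2) and Lemma 1 give
$$1-\sum_j\ell_j(y)^2\ge-2\ell_0'(a)(y-a)\ell_0(y)^2+2\ell_{d-1}'(b)(b-y)\ell_{d-1}(y)^2>0.$$

*4 implies 5.* Write $\ell=[\ell_0,\dots,\ell_{d-1}]^{\mathrm T}$. For any design $\xi$, the matrix
$$A(\xi)=\int\ell\ell^{\mathrm T}d\xi=V(\mathbf x)^{-1}M(\xi)V(\mathbf x)^{-\mathrm T}$$
is positive semidefinite with trace at most one. Hence $\det A(\xi)\le d^{-d}$, with equality exactly when $A(\xi)=I/d$. The uniform distribution on the nodes attains equality.

*5 implies 3.* The uniform design on any node vector $\mathbf w$ has determinant $d^{-d}(\det V(\mathbf w))^2$.

*3 implies 1.* The determinant vanishes for non-admissible or repeated nodes, so $\mathbf x$ maximizes $|\det V|$ on $[a,b]^d$. Cramer's rule gives $|\ell_j|\le1$.

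*Existence and uniqueness.* A maximizer in (3) exists by compactness of $[a,b]^d$, and it satisfies (4). In its Lagrange basis, every D-optimal design has $A(\xi)=I/d$. This matrix has trace one, so (4) forces $\xi$ to be supported on the nodes. The diagonal entries then show that every weight is $1/d$. Thus the D-optimal design is unique, and by statement 5 so is the node vector. □

## Proof of Proposition 1

We need a sign rule for partial sums. It is a variant of the alternating inequalities of Gantmacher and Krein, as extended by Fallat and Vishwakarma (2023) and Soskin and Vishwakarma (2023). We prove the form that we use.

Indices run from $0$ to $d-1$. A vector $v$ is *alternating* if $(-1)^iv_i\ge0$ for all $i$.

**Lemma 3.** *Let $X$ be a $d\times d$ TN matrix and let $Xc$ be alternating. Suppose the rows of $X$ at which $Xc$ vanishes are linearly independent. For $1\le m\le d-1$, let $\Pi$ be the projection onto coordinates $0,\dots,m-1$. Then*
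$$(-1)^m(\Pi X-X\Pi)c\ge0\quad\text{entrywise}.$$

*Proof.* First let $X$ be nonsingular, and induct on the number of factors in (F2). The case $X=I$ is trivial. Write $X=YZ$, where $Y$ is a single factor. The matrix $Y^{-1}$ preserves alternating vectors, so $v=Zc$ is alternating. We have
$$(\Pi X-X\Pi)c=(\Pi Y-Y\Pi)v+Y(\Pi Z-Z\Pi)c.$$
The second term has the required sign by induction, because $Y\ge0$ entrywise. The first vanishes unless $Y=I+\theta e_{m-1}e_m^{\mathrm T}$ or $Y=I+\theta e_me_{m-1}^{\mathrm T}$. In these cases it equals $\theta v_me_{m-1}$ or $-\theta v_{m-1}e_m$, and both have the required sign.

In general, the independence assumption allows an arbitrarily small change of $c$ that makes $Xc$ strictly alternating. Strict alternation persists for nonsingular TN matrices close to $X$. Apply the first case and take limits. □

**Proof of Proposition 1.** Let $H$ be $1$ minus the left side of (5). We write $H$ as a sum of integrals over knot intervals, and show that each part is nonnegative or integrates to zero.

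**Step 1: reductions.** By continuity in $(\mathbf x,y)$, we may assume that $y$ is not a node, and that neither $y$ nor any node is an interior knot. By (F3), we may then assume that the knots are simple.

Let $z_0<\dots<z_d$ list the nodes together with $y$, and let $y=z_k$. By induction on $L$, we may assume
$$z_l<t_l<z_{l+n},\qquad l=1,\dots,L.\tag{7}$$
Indeed, if $z_l>t_l$, then (1) shows that the points to the left of $t_l$ are exactly $x_0,\dots,x_{l-1}$. Hence $y>t_l$ and $x_l>t_l$, and Lemma 2 identifies $H$ with the same quantity for a space with fewer knots. The case $z_{l+n}<t_l$ is symmetric.

Let $I_0,\dots,I_L$ be the components of $\mathbb R\setminus\{t_1,\dots,t_L\}$, from left to right. Define
$$R[g]=g(y)-\sum_j\ell_j(y)g(x_j),\qquad P(t)=R[(t-\cdot)_+^n],\qquad\psi_j=(y-x_j)\ell_j(y).$$
The functional $R$ annihilates $S$. Its Peano kernel $P$ is Lipschitz, and vanishes at the knots and outside $(z_0,z_d)$.

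We will use reflection of the real line. It preserves (1) and (7), and relabels nodes by $j\mapsto d-1-j$ and intervals by $l\mapsto L-l$. At corresponding indices and points, it multiplies $\psi_j$ by $-1$ and $P$ by $(-1)^{n+1}$. The last claim holds because $R$ annihilates $(t-x)^n=(t-x)_+^n+(-1)^n(x-t)_+^n$.

**Step 2: signs.** We claim that
$$(-1)^{k+j+1}\psi_j\ge0,\qquad(-1)^{k+l}P>0\ \text{ on }I_l\cap(z_0,z_d).\tag{8}$$
Choose $q_0<\dots<q_{d-1}$ so that the first $L$ terms are the knots and the remaining terms exceed $b$. The functions $u_i=(q_i-\cdot)_+^n$ form a basis of $S$. By (F1) and admissibility, $U=[u_i(x_j)]_{j,i}$ is TN and nonsingular.

By Cramer's rule and (F1), $\ell_j(y)$ has weak sign $(-1)^{k-1-j}$ for $j<k$ and $(-1)^{j-k}$ for $j\ge k$. This proves the first part of (8).

For $t\in I_l\cap(z_0,z_d)$, border $U$ with a last row for the point $y$ and a last column for the function $(t-\cdot)_+^n$. The resulting determinant is $P(t)\det U$. Moving that row to position $k$ and that column to position $l$ gives a TN matrix, so $(-1)^{k+l}P(t)\ge0$. By (7), $(z_0,\dots,z_d)$ is admissible for the knot sequence with $t$ inserted. The determinant is therefore nonzero, which proves (8).

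Next, extend the polynomial piece of $\ell_j$ on $I_l$ to the whole line, and let $v_{jl}$ be its value at $x_j$. Put $w_{jl}=1$ if $l\le j\le l+n$, and $w_{jl}=0$ otherwise. Then
$$(-1)^{j+l}(v_{jl}-w_{jl})\ge0\quad\text{if }x_j\text{ lies to the left of }I_l.\tag{9}$$
To see this, write $(-1)^j\ell_j=\sum_ic_iu_i$. The vector $Uc=(-1)^je_j$ is alternating. The terms with $i<l$ vanish on $I_l$. Each term with $i\ge l$ is a single polynomial on $I_l$ and to its left. Hence
$$\sum_{i<l}c_iu_i(x_j)=(-1)^j(1-v_{jl}).$$
Row $j$ of Lemma 3, with $X=U$ and $m=l$, gives $(-1)^{j+l}(v_{jl}-\mathbf 1_{j\ge l})\ge0$. Since $x_j<t_l$ implies $j<l+n$, this is (9).

**Step 3: an integral formula for $H$.** Let $\rho_j(x)=(\ell_j(x)-1)/(x-x_j)$, with $\rho_j(x_j)=\ell_j'(x_j)$. Then
$$-\psi_jR[\rho_j]=\ell_j(y)(1-\ell_j(y))+\ell_j'(x_j)(y-x_j)\ell_j(y)^2-\sum_{i\ne j}\ell_i(y)\ell_j(y)\frac{y-x_j}{x_i-x_j}.$$
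Sum over $j$. The fractions belonging to $(i,j)$ and $(j,i)$ add to $1$, and $\sum_j\ell_j=1$. So the double sum equals $\frac12\bigl(1-\sum_j\ell_j(y)^2\bigr)$, and
$$H/2=-\sum_j\psi_jR[\rho_j].$$

The function $\rho_j$ is $C^{n-1}$ on $[a,b]$ and smooth on each closed knot interval. With derivatives taken piecewise, it follows that
$$\rho_j-\frac{(-1)^{n+1}}{n!}\int_a^b(t-\cdot)_+^n\,\rho_j^{(n+1)}(t)\,dt\ \in\ S.$$
On $I_l$, the function $\rho_j$ is $(v_{jl}-1)/(x-x_j)$ plus a polynomial of degree less than $n$. Therefore
$$\rho_j^{(n+1)}(t)=(-1)^{n+1}(n+1)!\,\frac{v_{jl}-1}{(t-x_j)^{n+2}}\quad\text{on }I_l.$$
Applying $R$ gives
$$\frac{H}{2(n+1)}=\sum_{j,l:\ x_j\notin I_l}(1-v_{jl})J_{jl},\qquad J_{jl}=\psi_j\int_{I_l}\frac{P(t)\,dt}{(t-x_j)^{n+2}}.\tag{10}$$
Pairs with $x_j\in I_l$ contribute nothing, since then $v_{jl}=1$.

If $x_j$ lies to the left of $I_l$, then (8) and (9) give $(w_{jl}-v_{jl})J_{jl}\ge0$. Reflection preserves $v_{jl}$, $w_{jl}$ and $J_{jl}$, so the same holds when $x_j$ lies to the right. Consequently,
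$$\frac{H}{2(n+1)}\ge T:=\sum_{l=0}^L\Bigl(\sum_{j<l}J_{jl}+\sum_{j>l+n}J_{jl}\Bigr).\tag{11}$$
It remains to show that $T\ge0$.

**Step 4: a double integral for $T$.** For $s\notin\{z_0,\dots,z_d\}$, define
$$Q(s)=\sum_j\psi_j(x_j-s)_+^{n-1},$$
$$Q_l^-(s)=\sum_{j<l}\psi_j(x_j-s)_+^{n-1},\qquad Q_l^+(s)=(-1)^n\sum_{j>l+n}\psi_j(s-x_j)_+^{n-1}.$$
For any function $h$, we have $\sum_j\psi_jh(x_j)=R[(\cdot-y)h]$. This vanishes when $h$ is a polynomial of degree less than $n$. Hence $Q$ vanishes outside $[x_0,x_{d-1}]$, and
$$(-1)^nQ(s)=\sum_j\psi_j(s-x_j)_+^{n-1}=\frac{s-y}{n}P'(s)-P(s).\tag{12}$$
The last equality follows by writing $x-y=(s-y)-(s-x)$.

Put $\beta=\int_0^\infty u^{n-1}(1+u)^{-2n-2}du>0$. A change of variable gives
$$\frac{\beta}{(t-x)^{n+2}}=\begin{cases}\displaystyle\int_{-\infty}^x\frac{(x-s)^{n-1}}{(t-s)^{2n+2}}\,ds,&x<t,\\[3mm]\displaystyle(-1)^n\int_x^\infty\frac{(s-x)^{n-1}}{(t-s)^{2n+2}}\,ds,&x>t.\end{cases}$$
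By (1), nodes with $j<l$ lie to the left of $I_l$, and nodes with $j>l+n$ lie to its right, at positive distance in both cases. Substituting in (11) and grouping by pairs of intervals yields
$$\beta T=\sum_{l<m}\int_{s\in I_l}\int_{t\in I_m}\frac{Q_m^-(s)P(t)+P(s)Q_l^+(t)}{(t-s)^{2n+2}}\,dt\,ds.\tag{13}$$
These integrals converge absolutely, because of the positive distances just noted and the compact support of $P$.

**Step 5: pointwise bounds.** Fix $l<m$. Put $\gamma=1$ if $m-l>n$, and $\gamma=0$ otherwise. We claim that, for $s\in I_l$ and $t\in I_m$ outside $\{z_0,\dots,z_d\}$,
$$\bigl(Q_m^-(s)-\gamma Q(s)\bigr)P(t)\ge0,\qquad P(s)\bigl(Q_l^+(t)-\gamma Q(t)\bigr)\ge0.\tag{14}$$
Reflection exchanges the two kinds of partial sum, and multiplies them, $Q$ and $P$ by $(-1)^{n+1}$. It therefore suffices to prove the first inequality.

We first find points $\eta_r\in I_r\setminus\{z_0,\dots,z_d\}$ such that
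$$(-1)^{k+1+n+r}Q(\eta_r)>0,\qquad r=0,\dots,L.$$
The function $\varphi(u)=|P(u)|/|u-y|^n$ vanishes at an endpoint of $I_r\cap(z_0,z_d)$ farthest from $y$. By (8), it is positive at nearby points of this interval, which lie toward $y$. Hence $(u-y)\varphi'(u)<0$ on some subinterval. By (8) and (12),
$$(u-y)\varphi'(u)=(-1)^{k+r+n}\,\frac{nQ(u)}{|u-y|^n},$$
so a suitable $\eta_r$ exists. Note that $\eta_0>x_0$, since $Q(\eta_0)\ne0$.

Choose $s_0<\dots<s_{n-1}<\min(s,z_0)$, and put $s_{n+r}=\eta_r$. Now replace one term of this sequence by $s$, as follows.

- If $s<x_0$, which forces $l=0$, replace $s_{n-1}$.
- If $s>x_0$ and $Q(s)Q(\eta_l)\ge0$, replace $s_{n+l}$.
- Otherwise replace $s_{n+l-1}$ if $s<\eta_l$, and $s_{n+l+1}$ if $s>\eta_l$.

The sequence is still increasing, and $s=s_i$ for an index $i$ with $|i-n-l|\le1$.

Let $X=[(x_j-s_r)_+^{n-1}]_{r,j}$ and $c_j=(-1)^{k+1}\psi_j$. The matrix $X$ is TN by (F1). The vector with entries $(Xc)_r=(-1)^{k+1}Q(s_r)$ is alternating by construction.

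We check the independence assumption of Lemma 3. The vector $Xc$ vanishes at the rows with $s_r<x_0$. There are at most $n$ of these, and they are independent because the polynomials $(\cdot-s_r)^{n-1}$ are. The only other possible zero is at row $i$, and then $x_0<s<t_L<x_{d-1}$. Take the $n$th divided difference at any $n+1$ nodes that include $x_0$ and $x_{d-1}$. It annihilates the polynomial rows. On $(\cdot-s)_+^{n-1}$ it is positive, being a positive multiple of a B-spline evaluated inside its support. So the assumption holds.

Row $i$ of Lemma 3 and the alternation of $Xc$ now give
$$(-1)^{k+m}\bigl(Q_m^-(s)-\mathbf 1_{i<m}Q(s)\bigr)\ge0,\qquad(-1)^{k+1+i}Q(s)\ge0.\tag{15}$$
We may replace $\mathbf 1_{i<m}$ by $\gamma$ in the first inequality, for the following reasons.

- If $\gamma=0$, then $i\ge n+l-1\ge m-1$. The two coefficients differ only when $i=m-1$, and then $(-1)^{k+m}Q(s)\ge0$.
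- If $\gamma=1$, then $i\le n+l+1\le m$. They differ only when $i=m$, and then $(-1)^{k+m}Q(s)\le0$.

Since $(-1)^{k+m}P(t)\ge0$ on $I_m$, this proves (14).

**Step 6: cancellation.** By (13) and (14),
$$\beta T\ge\sum_{m-l>n}\int_{s\in I_l}\int_{t\in I_m}\frac{Q(s)P(t)+P(s)Q(t)}{(t-s)^{2n+2}}\,dt\,ds.$$
Each rectangle in this sum has positive distance from the diagonal, because $m-l\ge2$. Put $W(s,t)=P(s)P(t)(t-s)^{-2n-2}$. By (12),
$$\partial_s\bigl[(s-y)W\bigr]+\partial_t\bigl[(t-y)W\bigr]=(-1)^nn\,\frac{Q(s)P(t)+P(s)Q(t)}{(t-s)^{2n+2}}.$$
The function $P$ has compact support and vanishes at every knot. So the left side integrates to zero over each rectangle. Thus $T\ge0$, and (11) gives $H\ge0$. □

## Proof of Proposition 2

First suppose that the knots are simple. Let $\Delta_n(\mathbf x)$ be the B-spline collocation determinant in degree $n$, extended by zero outside the set of node vectors. Up to a null set, $\Delta_0$ is the indicator of the box $\prod_{l=0}^L(t_l,t_{l+1})$, which is log-concave. Formula (6) reads
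$$\Delta_n(\mathbf x)=\kappa\int\mathbf 1\{a\le x_0\le u_1\le x_1\le\dots\le u_{d-1}\le x_{d-1}\le b\}\,\Delta_{n-1}(\mathbf u)\,d\mathbf u.$$
If $\Delta_{n-1}$ is log-concave, then the integrand is jointly log-concave in $(\mathbf x,\mathbf u)$. Marginals of log-concave functions are log-concave (Prékopa 1973), so the claim follows by induction on $n$.

For multiple knots, approximate by simple knots. By (F3), the log-concavity inequality passes to the limit for node vectors that avoid the interior knots. Continuity of $\det V$ extends it to all of $\Omega$. □

## Proof of Proposition 3

Let $F$ have the training feature vectors as its columns, and let $\xi$ be the empirical distribution of the training points. For a noise vector $\epsilon$, the prediction error at $p$ is $f(p)^{\mathrm T}(FF^{\mathrm T})^{-1}F\epsilon$. Its second moment is largest when $\Sigma=\sigma^2I$, and then equals
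$$\sigma^2f(p)^{\mathrm T}(FF^{\mathrm T})^{-1}f(p)=\frac{\sigma^2}{N}f(p)^{\mathrm T}M(\xi)^{-1}f(p).$$
The theorem of Kiefer and Wolfowitz (1960) states that $\max_pf(p)^{\mathrm T}M(\xi)^{-1}f(p)\ge d$, with equality exactly when $\xi$ is D-optimal. By Theorem 1, this happens exactly when $\xi$ is uniform on the nodes of the spanner. □
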